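# When Does the Hermite–Logit Sieve Recover a Single-Index Link?

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Gao and Oka (2022) estimate a single-index propensity score by placing a Hermite expansion of degree $k$ inside a logistic function. We ask which links this method can recover in the Gaussian $L^2$ norm when $k$ may grow as slowly as desired. With Gaussian covariates, and under any truncation rule that skips no degrees, consistency forces the link to be an entire function. For links of subquadratic growth and $k=o(\log N)$, the threshold is sharp: the Kullback–Leibler approximation error must decay at least at an explicit geometric rate, approximately $0.545^k$, and any faster geometric rate suffices. If $k\ge 200\log N$, the estimator diverges for every link. In contrast, a slowly growing probit sieve recovers every bounded continuous link. We also exhibit links of arbitrarily high finite smoothness for which the true inverse probability weights are bounded, while the largest fitted weight exceeds $N^{\log N}$ at every degree from a constant to a power of $N$.

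## 1 Introduction

Weighting estimators of the average treatment effect (ATE) require an estimate of the propensity score. A standard way to avoid misspecification is to fit a logit model with a polynomial of growing degree. Hirano, Imbens and Ridder (2003) justify this approach for covariates with compact support, and Su et al. (2023) refine the conditions on the number of regressors. For least squares with unbounded regressors, Chen and Christensen (2015) use weighted sieves, while Dong, Gao and Peng (2019) use Hermite expansions with a bounded coefficient vector.

Huang, Gao and Oka (2022, henceforth HGO) combine the logistic likelihood with an unconstrained Hermite expansion of a single-index link. They treat the link as a point of the Gaussian Hilbert space $\mathcal L^2$, and their Lemma 2 asserts consistency in that space whenever $k\to\infty$ and $k=o(\sqrt N)$. However, the logistic loss grows only linearly, so it controls the tails of a polynomial in $L^1$ rather than in $L^2$. This raises a question: **for which links does some truncation rule make the estimator consistent in $\mathcal L^2$?**

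We show that this class is very small. For rules that skip no degrees, it contains only entire functions, and it excludes data generated by an ordinary probit model. Among links of subquadratic growth, we locate its boundary for slow rules at an explicit constant. Using the normal distribution function in place of the logistic one removes the obstruction for bounded links. The tail behavior of the fitted polynomial can also destroy inverse probability weighting under strict overlap. This differs from the familiar failures caused by a fixed misspecified model (Kang and Schafer, 2007) or by weak overlap (Khan and Tamer, 2010).

The closest earlier results come from approximation theory. Hermite least squares with Gaussian sampling is unstable unless the sample is very large relative to the degree (Tang and Zhou, 2014; Hampton and Doostan, 2015). That instability disappears when the degree grows slowly, whereas our main obstruction persists with infinite data. Pollard (1948) shows that Hermite series converge for all functions in Gaussian $L^p$ only when $p=2$. Blatt and Saff (1986) show that best approximants to a nonanalytic function on a compact set are asymptotically extremal along a subsequence; see Mhaskar and Saff (1991) for weighted extremal polynomials. We adapt their idea to an external field that depends on the approximation error itself. Recently, Tikhonov and Vasilyan (2026) have used Gaussian polynomial logistic regression with an $L^2$ penalty for agnostic learning. To our knowledge, the links for which the unpenalized fit converges have not been characterized.

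Sections 2 and 3 describe the model and the estimators. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Appendix A proves the main theorem, Appendix B collects standard tools, and Appendices C and D contain the remaining proofs.

## 2 Model and Identification

### 2.1 Setup

Let $D$ be a binary treatment, $X$ a vector of covariates, and $Y=DY(1)+(1-D)Y(0)$ the observed outcome. Under unconfoundedness, $\Delta^{ATE}=\mathbb E[Y(1)-Y(0)]$ is identified through the propensity score $\pi(X)=\Pr(D=1\mid X)$. A bare $\pi$ denotes the usual constant.

Write $\Lambda(t)=e^t/(1+e^t)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The space $\mathcal L^2$ has norm $\|g\|^2=\int g^2\varphi$ and orthonormal Hermite basis $h_0,h_1,\dots$. Let $\mathcal P_k$ be the polynomials of degree at most $k$, including constants.

**Assumption 1.** The observations $(Y_i,X_i,D_i)$, $i\le N$, are i.i.d., $X\sim N(0,I_d)$ with $d$ fixed, and
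$$\pi(X)=\Lambda(g_0(W)),\qquad W=X^\top\theta_0,\qquad |\theta_0|=1, \tag{1}$$
where $g_0\in\mathcal L^2$ is continuous and nonconstant.

This is the covariate law in HGO's main simulations, and the law under which the Hermite basis is exactly orthonormal. We call $g_0$ *entire* if it extends holomorphically to $\mathbb C$, and *subquadratic* if $g_0(w)=o(w^2)$ as $w\to\pm\infty$.

### 2.2 The Link Identified at Degree $k$

Define the loss $\ell(D,t)=\log(1+e^t)-Dt$ and the risk $R(\theta,g)=\mathbb E\,\ell(D,g(X^\top\theta))$. By strict convexity and coercivity, $R(\theta_0,\cdot)$ has a unique minimizer $g_k^*$ on $\mathcal P_k$. Its value $R_k$ is also the joint minimum over $(\theta,g)$; see (B.5). Put
$$\delta_k=R_k-R(\theta_0,g_0),\qquad \kappa(g_0)=\liminf_{k\to\infty}\frac{-\log\delta_k}{k}\in[0,\infty].$$
Thus $\delta_k$ is the Kullback–Leibler approximation error and $\kappa(g_0)$ is its exponential rate. If $g_{0,k}$ is the Hermite projection of $g_0$ and $\epsilon_k=\|g_0-g_{0,k}\|$, then $\delta_k\le\epsilon_k^2\to0$.

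## 3 Estimation

### 3.1 Estimation of the Propensity Score

HGO's maximum likelihood estimator is
$$(\hat\theta,\hat g_k)\in\operatorname*{arg\,min}_{|\theta|=1,\ g\in\mathcal P_k}\hat R(\theta,g),\qquad \hat R(\theta,g)=\frac1N\sum_{i=1}^N\ell(D_i,g(X_i^\top\theta)), \tag{2}$$
with $\hat\pi(x)=\Lambda(\hat g_k(x^\top\hat\theta))$. The pairs $(\theta,g)$ and $(-\theta,g(-\,\cdot))$ give the same fit, so we take $\hat\theta^\top\theta_0\ge0$.

A *truncation rule* is a deterministic sequence $k=k_N\to\infty$ with $k_N\le\sqrt N$. It is *regular* if it takes every sufficiently large integer value. The rules $\lfloor N^{1/5}\rfloor$, $\lfloor\log N\rfloor$ and $\lfloor\log\log N\rfloor$ are all regular.

### 3.2 Estimation of the Treatment Effect

Let $\hat\omega_i=D_i/\hat\pi(X_i)+(1-D_i)/(1-\hat\pi(X_i))$. HGO's estimator and the usual weighting estimator can be written as
$$\hat\Delta^{ATE}=\frac{\sum_i(2D_i-1)\hat\omega_iY_i}{\sum_i(\hat\omega_i-1)},\qquad \hat\Delta^{IPW}=\frac1N\sum_i(2D_i-1)\hat\omega_iY_i. \tag{3}$$
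For $d=1$, the second is the estimator of Hirano, Imbens and Ridder (2003).

## 4 Asymptotic Properties

We abbreviate "with probability tending to one" as w.h.p. Expectations of estimated functions are taken over a new observation. The first lemma shows that the index and the propensity score are always estimated consistently.

**Lemma 1.** *Under Assumption 1, w.h.p. the minimum in (2) is attained for all $k\le\sqrt N$. For every truncation rule, $\mathbb E(\hat\pi(X)-\pi(X))^2\to_p0$ and $\hat\theta\to_p\theta_0$. Moreover, w.h.p. $1-\hat\theta^\top\theta_0\le C(\epsilon_k^2+N^{-1/4})$ for all $k\le N^{1/10}$.*

The link is governed by a rate function $\psi$. For $0\le\kappa<2$, let $\beta\in[0,\pi/2)$ and $y\in(0,1)$ be the unique solutions of
$$\kappa=\frac{\pi\sin^2\beta}{\pi-\beta+\sin\beta\cos\beta},\qquad(\pi-\beta)y+\arctan(y\tan\beta)=\frac\pi2, \tag{4}$$
and set
$$\psi(\kappa)=\operatorname{artanh}y-\kappa\Big(1-\frac{\arctan(y\tan\beta)}{\pi}\Big). \tag{5}$$
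For $2\le\kappa\le\infty$, set $\psi(\kappa)=-\kappa/2$.

**Lemma 2.** *The function $\psi$ is continuous and strictly decreasing, with $\psi(0)=\log\sqrt3$. Under Assumption 1, if $g_0$ is subquadratic, then*
$$\limsup_{k\to\infty}\|g_k^*-g_0\|^{1/k}=e^{\psi(\kappa(g_0))}.$$
*In particular, the upper limit is $\sqrt3$ for every subquadratic link that is not entire.*

Let $\kappa^*$ be the unique zero of $\psi$. Numerically, $\kappa^*\approx0.606$ and $e^{-\kappa^*}\approx0.545$. We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For every link, $\Pr(\|\hat g_k\|>N^{1/10})\to1$ uniformly over $200\log N\le k\le\sqrt N$.*

*(b) If $\|\hat g_k\|=O_p(1)$ under some regular rule, then $\kappa(g_0)>0$ and $g_0$ is entire.*

*(c) Let $g_0$ be subquadratic, and consider any regular rule with $k=o(\log N)$. If $\kappa(g_0)>\kappa^*$, then $\|\hat g_k-g_0\|\to_p0$. If $\kappa(g_0)<\kappa^*$, then $\|\hat g_k\|$ is not bounded in probability.*

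The idea behind (b) is the economization of polynomials (Lanczos, 1956). A polynomial of degree $k$ and bounded $\mathcal L^2$ norm is exponentially close, in Gaussian $L^1$, to one of degree $k-1$. Hence a bounded fit gains almost no likelihood from its last term. Only an entire link allows this at every degree.

**Remark 1.** Theorem 1 shows that HGO's Lemma 2 is false as stated. For example, $g_0=\sin$ satisfies their Assumption 2 with $\mathcal G=\{g:|g'|\le1\}$, and part (a) applies to their rule $\lfloor N^{1/5}\rfloor$. It applies equally to every rule that meets their undersmoothing condition $N/k^r\to0$. Their proof uses uniform convergence on $\Theta\times\mathcal G$, but the estimator is not confined to $\mathcal G$.

The probit loss grows quadratically, and this changes the answer.

**Proposition 1.** *Replace $\Lambda$ by $\Phi$ in Assumption 1 and in the likelihood. If $g_0$ is bounded, then $\|\hat g_k-g_0\|\to_p0$ for every truncation rule with $k=o(\log N)$.*

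The $\mathcal L^2$ norm involves values of the index outside the sample range. The next result shows that the logistic fit can also diverge at the observations themselves.

**Assumption 2.** For some odd $s\ge7$ and $\alpha\ne0$, the function $g_0(w)-\alpha|w|^s$ is infinitely differentiable. The link and each of its derivatives are bounded on $\mathbb R\setminus\{0\}$.

Such a link has $s-1$ continuous derivatives and can be arbitrarily small. The true weights can therefore all lie between $1.99$ and $2.01$.

**Theorem 2.** *Under Assumptions 1 and 2, there are $\gamma>0$ and $k_0$ such that, w.h.p.,*
$$\max_{i\le N}\hat\omega_i>N^{\log N}\quad\text{simultaneously for all }k_0\le k\le N^\gamma.$$
*Let $k$ be chosen in this range by any function of $(X_i,D_i)_{i\le N}$. Adding $\tau(D-\frac12)$ to the outcome, with $\tau\neq0$, changes $\Delta^{ATE}$ by $\tau$. It changes $\hat\Delta^{ATE}$ by $\tau/2+o_p(1)$, and it changes $\hat\Delta^{IPW}$ by an amount that diverges faster than every power of $N$.*

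Thus, for any baseline outcome model, each estimator is consistent for at most one value of $\tau$. In the noiseless model $Y=\tau(D-\frac12)$, HGO's estimator converges to half the true effect.

**Remark 2.** Theorem 1 leaves open the boundary case $\kappa(g_0)=\kappa^*$. For entire links, part (c) also does not cover degrees of exact order $\log N$ or links that are not subquadratic. The exponent $\gamma$ in Theorem 2 is small and depends on $s$, so that theorem does not decide the behavior of $\hat\Delta^{ATE}$ in HGO's undersmoothed range.

## 5 Examples

**Probit data.** Suppose that $F=\Lambda\circ g_0$ is entire. If $g_0$ were also entire, the identity $F(1+e^{g_0})=e^{g_0}$ would force $F$ to omit both $0$ and $1$, contradicting Picard's theorem. Hence no regular rule recovers the link in HGO's Settings 8A and 8B, where $F(w)=\Phi(w)$ and $F(w)=\Phi(w^3+w^2+w)$. The same holds for $F(w)=\frac12+\frac14\sin w$, although the probit sieve recovers its own link from those data.

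**Sine link.** For $g_0=\sin$, as in HGO's Settings 1A and 5A, the Hermite coefficients are $O(1/\sqrt{j!})$, so $\kappa(g_0)=\infty$. The link estimator is consistent when $k=o(\log N)$ and diverges when $k\ge200\log N$. HGO's rule gives $k\le4$ at their sample sizes, so these limits do not conflict with their tables.

**Gaussian bumps.** For $g_0(w)=e^{-\lambda w^2}$, the Hermite generating function gives $\epsilon_k^{2/k}\to2\lambda/(1+2\lambda)$. If $0<\lambda\le\frac12$, then $\kappa(g_0)\ge\log2>\kappa^*$, and slow rules succeed. Appendix C shows that $\kappa(g_0)\ge\kappa^*$ implies $|g_0(z)|\le Ce^{\sigma|z|^2}$ on $\mathbb C$, for an absolute constant $\sigma$. Hence regular slow rules fail when $\lambda>\sigma$, although the link is bounded and entire.

## 6 Conclusion

For a Hermite sieve on the whole line, the choice between logit and probit determines which links can be estimated in $\mathcal L^2$. A slowly growing probit sieve recovers every bounded continuous link. The logit sieve requires an entire link and, in the subquadratic case, an approximation exponent of at least $\kappa^*$. Its fitted probabilities remain consistent in mean square, but this does not protect the inverse probability weights.

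## Appendix A: Proof of Theorem 1

Throughout the appendices, $L=\log N$, $|f|_I=\sup_I|f|$, and $\mathbb P_N$ is the sample average. Positive constants $c,C$ may change between lines and do not depend on $k$ or $N$.

### A.1 Proof of part (a)

We show that a fit of small norm nearly solves about twice as many score equations as it has effective coefficients. A packing argument, like the Hamming bound for codes, shows that few treatment vectors allow this.

*Step 1: reduction of the degree.* Let $I=[-2\sqrt L,2\sqrt L]$ and $m=\lfloor k/2\rfloor$. Condition on covariates with $\max_i|X_i|\le2\sqrt L$ and the following property. For every unit $\theta$ and every interval $U\subset[-2,2]$ with $|U|\ge N^{-0.9}$,
$$\#\{i:X_i^\top\theta\in U\}\le N|U|,\qquad\#\{i:X_i^\top\theta\in U,\ |X_i|\le3\}\ge cN|U|. \tag{A.1}$$
These conditions hold w.h.p. by a Gaussian tail bound and (B.7).

Suppose $\|\hat g_k\|\le N^{1/10}$, and let $f$ be the Taylor polynomial of $\hat g_k$ of degree $m$ at zero. By (B.1), $i!\ge(i/e)^i$ and $k\ge200L$,
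$$|\hat g_k-f|_I\le\sqrt{k+1}\,N^{1/10}\sum_{i>k/2}\big(4e/\sqrt{200}\big)^i\le N^{-24}.$$
By (B.1) and (B.2), we also have $|\hat g_k'|_I\le N^2$ and
$$|f|_I\le N^2,\qquad|f'|_{[-2,2]}\le N^{2/3}. \tag{A.2}$$

Fix an $N^{-24}$-net of the sphere with at most $CN^{24d}$ points. Let $\theta$ be the net point nearest $\hat\theta$, and put $w_i=X_i^\top\theta$. The score equations state that $\sum_i(D_i-\hat\pi(X_i))p(X_i^\top\hat\theta)=0$ for all $p\in\mathcal P_k$. With the bounds above and (B.2), they imply, for $y=(D_i)_{i\le N}$,
$$\Big|\sum_i\{y_i-\Lambda(f(w_i))\}p(w_i)\Big|\le N^{-20}|p|_I\quad\text{for all }p\in\mathcal P_k. \tag{A.3}$$
For each net point $\theta$, let $\mathcal C_\theta$ be the set of $y\in\{0,1\}^N$ for which some $f\in\mathcal P_m$ satisfies (A.2) and (A.3).

*Step 2: nearby members of $\mathcal C_\theta$.* Fix an integer $t>192d$ and disjoint closed intervals $U_1,\dots,U_t\subset[-1,1]$ of positive length. Let $\mathcal J_l=\{i:w_i\in U_l,\ |X_i|\le3\}$. For $\mathbf i\in\prod_l\mathcal J_l$, let $y^{\mathbf i}$ be $y$ with coordinates $i_1,\dots,i_t$ flipped. We claim that
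$$y^{\mathbf i},y^{\mathbf j}\in\mathcal C_\theta\quad\Longrightarrow\quad|w_{i_l}-w_{j_l}|\le N^{-1/8}\ \text{ for all }l. \tag{A.4}$$

Let $f_1,f_2$ be the corresponding polynomials, and put $\Gamma=\Lambda(f_1)-\Lambda(f_2)$. Let $S$ be the set of coordinates where the two vectors differ. It has at most two elements in each $\mathcal J_l$. Subtract the two versions of (A.3) with
$$p(w)=(f_1-f_2)(w)\prod_{i\in S}(w-w_i)^2,$$
whose degree is at most $m+4t\le k$. The treatment indicators cancel. Since $\Gamma\cdot(f_1-f_2)\ge4\Gamma^2$, we obtain
$$\sum_j\Gamma(w_j)^2\prod_{i\in S}(w_j-w_i)^2\le N^{-17}.$$

Call $w_j$ *far* if it is at distance at least $N^{-0.9}$ from every $w_i$, $i\in S$. At a far point the product is at least $cN^{-3.6}$, so $|\Gamma(w_j)|\le N^{-2}$. By (A.1), there are at most $CN^{0.1}$ other points, and each lies within $CN^{-0.9}$ of a far point. Therefore (A.2) gives
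$$\sum_j|\Gamma(w_j)|\le N^{-1}+CN^{0.1-0.9+2/3}\le CN^{-2/15}.$$
If $i_l\ne j_l$, subtract the two versions of (A.3) again, now with $p=\prod_{i\in S\setminus\{i_l\}}(w-w_i)$. This gives
$$c|w_{i_l}-w_{j_l}|\le|p(w_{i_l})|\le CN^{-2/15}L^t,$$
which proves (A.4).

*Step 3: counting.* By (A.1) and (A.4), for each $y$ the fraction of tuples $\mathbf i$ with $y^{\mathbf i}\in\mathcal C_\theta$ is at most $CN^{-t/8}$. Flipping $t$ coordinates with $|X_i|\le3$ changes the conditional probability of a treatment vector by a bounded factor. Averaging over $\mathbf i$ therefore gives
$$\Pr\big((D_i)_{i\le N}\in\mathcal C_\theta\mid X_1,\dots,X_N\big)\le CN^{-t/8}.$$
A union bound over the net completes the proof, since $t/8>24d$. ∎

### A.2 Proof of part (b)

*Step 1: a bounded near-minimizer.* By part (a), $k_N<200L$ for all large $N$. Choose $K$ with $\Pr(\|\hat g_k\|>K)\le1/26$ for all large $N$. By (B.1), the losses with $\|g\|\le K$ are at most $N^{1/4+o(1)}$ on $\{|X|\le\sqrt L\}$. By Cauchy–Schwarz, their expectations on the complement are at most $N^{-1/4+o(1)}$. Since losses are nonnegative, (B.6) shows that w.h.p.
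$$R(\theta,g)\le\hat R(\theta,g)+N^{-1/5}\quad\text{for all unit }\theta\text{ and all }g\in\mathcal P_k\text{ with }\|g\|\le K.$$

Feige (2006) proves that independent nonnegative variables $Z_i$ with means at most one satisfy $\Pr(\sum Z_i<\sum\mathbb EZ_i+1)\ge1/13$. As $R_k\le\log2$, we have $\hat R(\theta_0,g_k^*)\le R_k+1/N$ with probability at least $1/13$. The three events therefore intersect. On their intersection, the estimator provides a pair $(\theta,g)$ with
$$g\in\mathcal P_k,\qquad\|g\|\le K,\qquad R(\theta,g)\le R_k+2N^{-1/5}.$$

*Step 2: economization.* The polynomial $T(w)=2^{-k/2}h_k(\sqrt2w)$ has the same leading coefficient as $h_k$. By Cauchy–Schwarz and $\int(1+u^2)h_k^2\varphi=2k+2$,
$$\mathbb E|T(W)|=C\,2^{-k/2}\int|h_k(u)|e^{-u^2/4}\,du\le C\sqrt k\,2^{-k/2}.$$
Let $c_k$ be the last Hermite coefficient of $g$. Then $|c_k|\le K$ and $g-c_kT\in\mathcal P_{k-1}$. The loss is 1-Lipschitz and $N\ge e^{k/200}$, so
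$$\delta_{k-1}-\delta_k=R_{k-1}-R_k\le2e^{-k/1000}+CK\sqrt k\,2^{-k/2}.$$
By regularity, this holds for every large $k$. Summing and using $\delta_k\to0$ gives $\kappa(g_0)>0$.

*Step 3: a link with $\kappa(g_0)>0$ is entire.* We follow Bernstein's classical argument. Suppose $\delta_k\le Ce^{-bk}$ with $b>0$, and let $I=[-A,A]$. By (B.4), $\int_I|g_k^*-g_0|\le C_Ae^{-bk/2}$. By (B.2), $|g_k^*-g_{k-1}^*|_I\le C_Ak^2e^{-bk/2}$. Hence $g_k^*$ converges uniformly in the Bernstein ellipse of $I$ with parameter $e^{b/4}$, to a holomorphic extension of $g_0|_I$. The parameter does not depend on $A$, so these ellipses exhaust $\mathbb C$. ∎

### A.3 Proof of part (c)

Part (b) covers $\kappa(g_0)=0$. When $\kappa(g_0)>0$, it suffices by Lemma 2 and regularity to prove that $\|\hat g_k-g_k^*\|\to_p0$. Note that $C^k=N^{o(1)}$.

*Step 1: a crude norm bound.* Fix $0<\eta\le1$ with $\eta^2<\kappa(g_0)$, and let $I=[-\eta\sqrt k,\eta\sqrt k]$. Bernstein's inequality gives $|g(w)|\le e^{2\sqrt k|w|/\eta}|g|_I$ for $g\in\mathcal P_k$. Combining this with the Remez inequality,
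$$\|g\|\le C^k|g|_E\quad\text{whenever }E\subset I\text{ and }|E|\ge|I|/2. \tag{A.5}$$
Thus $|g|\ge C^{-k}\|g\|$ on at least half of $I$.

Consider the event that $X^\top\theta$ lies in that half, $|X|\le2\sqrt k$, and $(1-2D)g(X^\top\theta)\ge0$. Since $g_0$ is subquadratic, this event has probability at least $C^{-k}$. On it, the loss is at least $C^{-k}\|g\|$. Applying (B.6) to the level sets of the loss, we find that w.h.p.
$$\min\{R(\theta,g),\hat R(\theta,g)\}\ge C^{-k}\|g\|\quad\text{for all }\theta\text{ and }g\in\mathcal P_k.$$
Comparison with $g=0$ gives $\|\hat g_k\|,\|g_k^*\|\le C^k$.

*Step 2: the excess risk.* On this ball, $|g(X^\top\theta)|\le C^ke^{2\sqrt k|X|/\eta}$ by (B.1) and Bernstein's inequality. Each fixed moment of this envelope is $N^{o(1)}$. Hence (B.6) gives $R(\hat\theta,\hat g_k)\le R_k+N^{-1/3}$ w.h.p.

*Step 3: the distance.* By (B.4) and (B.5),
$$\mathbb E\{\hat\pi(X)-\Lambda(g_k^*(W))\}^2\le N^{-1/3}.$$
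Since $\operatorname{Var}\Lambda(g_k^*(W))\to\operatorname{Var}\pi(X)>0$, the first part of (B.3) gives $1-\hat\theta^\top\theta_0\le CN^{-1/3}$. The second part, applied to $\hat g_k$, then gives $\|\Lambda(\hat g_k)-\Lambda(g_k^*)\|\le N^{-1/7}$. Consequently $|\Lambda(\hat g_k)-\Lambda(g_k^*)|\le C^kN^{-1/7}$ on three quarters of $I$.

By (B.4), the subset of $I$ where $|g_k^*-g_0|>1$ has length at most $\delta_ke^{\eta^2k/2+o(k)}\to0$. Off this subset, $|g_k^*|\le k$. Since $\Lambda'\ge C^{-k}$ on $[-k-1,k+1]$, we obtain $|\hat g_k-g_k^*|\le C^kN^{-1/7}$ on half of $I$. Now apply (A.5). ∎

## Appendix B: Preliminary Properties

**Polynomials.** We have $h_j'=\sqrt j\,h_{j-1}$ and $|h_j(w)|\le e^{w^2/4}$ (Indritz, 1961). Hence, for $g\in\mathcal P_k$ and $k\ge j$,
$$|g^{(i)}(w)|\le\sqrt{k+1}\,k^{i/2}e^{w^2/4}\|g\|,\qquad\operatorname{dist}_{\mathcal L^2}(f,\mathcal P_k)\le C_jk^{-j/2}\|f^{(j)}\|. \tag{B.1}$$
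For an interval $I$ and measurable $E\subset I$, the Markov, Nikolskii and Remez inequalities are
$$|g'|_I\le\frac{2k^2}{|I|}|g|_I,\qquad|g|_I\le\frac{Ck^2}{|I|}\int_I|g|,\qquad|g|_I\le\Big(\frac{4|I|}{|E|}\Big)^k|g|_E. \tag{B.2}$$
The Bernstein ellipse of $I$ with parameter $r>1$ has its foci at the endpoints of $I$ and semiaxes summing to $r|I|/2$. Bernstein's inequality states that $|g|\le r^k|g|_I$ inside it. See Borwein and Erdélyi (1995) for these facts.

For $\rho=\theta^\top\theta_0$, Mehler's formula gives $\mathbb E[h_j(X^\top\theta)\mid W]=\rho^jh_j(W)$. Therefore, for $f=\sum c_jh_j$ and any $f_1\in\mathcal L^2$,
$$\begin{aligned}\mathbb E\{f_1(X^\top\theta)-f(W)\}^2&\ge(1-\rho^2)\operatorname{Var}f(W),\\ \mathbb E\{f(X^\top\theta)-f(W)\}^2&=2\sum_j(1-\rho^j)c_j^2.\end{aligned} \tag{B.3}$$

**The loss.** Let $J(t_0,t)=\log\frac{1+e^t}{1+e^{t_0}}-\Lambda(t_0)(t-t_0)$ be the Bernoulli Kullback–Leibler divergence, and let $H(t)=\min(t^2,|t|)$. The bounds $e^{-|t|}/4\le\Lambda'(t)\le1/4$ and Pinsker's inequality give
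$$ce^{-|t_0|}H(t-t_0)\le J(t_0,t)\le H(t-t_0),\qquad J(t_0,t)\ge2\{\Lambda(t)-\Lambda(t_0)\}^2. \tag{B.4}$$
We have $\delta_k=\mathbb EJ(g_0(W),g_k^*(W))$. For $g\in\mathcal P_k$, the function $\mathbb E[g(X^\top\theta)\mid W=\cdot\,]$ also belongs to $\mathcal P_k$. The first-order condition for $g_k^*$ therefore gives
$$R(\theta,g)-R_k=\mathbb EJ\big(g_k^*(W),g(X^\top\theta)\big). \tag{B.5}$$

**Uniform laws.** The value $g(x^\top\theta)$ is a polynomial of degree $k+1$ in $k+1+d$ parameters. These functions of $x$ thus form a VC-subgraph class of index $O(k\log(k+1))$ (Goldberg and Jerrum, 1995). Every class used here is built from such classes and fixed functions by a bounded number of monotone transformations, sums and products. For such a class with envelope $F$, van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1) give
$$\mathbb E\sup_f|\mathbb P_Nf-\mathbb Ef|\le C(\mathbb EF^2)^{1/2}\sqrt{k\log(k+1)/N}. \tag{B.6}$$
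For a fixed VC class of sets, the relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) imply that w.h.p.
$$\tfrac12\Pr(B)\le\mathbb P_N(B)\le2\Pr(B)\quad\text{for all its members with }\Pr(B)\ge N^{-0.95}. \tag{B.7}$$

**Weighted polynomials.** We use the following results from Saff and Totik (1997, Chapters I, III and IV). Let $Q$ be even and convex, with $Q(x)/|x|\to\infty$. There are a constant $F$ and a probability measure $\mu$ with support $S=[-a,a]$ such that
$$V(z)=F+\int\log|z-t|\,d\mu(t)$$
is continuous, $V\le Q$ on $\mathbb R$, and $V=Q$ on $S$. Moreover:

1. If $q\in\mathcal P_k$ and $|q|\le Me^{kQ}$ on $S$, then $|q|\le Me^{kV}$ on $\mathbb C$.
2. There are monic polynomials $T_k$ of degree $k$ with $|T_k|\le e^{k(V-F)+o(k)}$ uniformly on $\mathbb C$.
3. The map $Q\mapsto V$ preserves order and commutes with adding constants.
4. The endpoint $a$, and the derivative of $V$ at $x>a$, satisfy

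$$\frac1\pi\int_{-a}^a\frac{tQ'(t)\,dt}{\sqrt{a^2-t^2}}=1,\qquad V'(x)=\frac{\sqrt{x^2-a^2}}\pi\int_{-a}^a\frac{Q'(t)\,dt}{(x-t)\sqrt{a^2-t^2}}. \tag{B.8}$$

## Appendix C: Proofs of Lemmas 1 and 2 and Proposition 1

**Proof of Lemma 1.** By (B.7), w.h.p. for every $\theta$, each subinterval of $[-2,2]$ of length $N^{-0.9}$ contains index values of both treated and untreated units. A nonzero $g\in\mathcal P_k$ has no zero in at least one such interval. Thus $\max_i(1-2D_i)g(X_i^\top\theta)>0$. By compactness, this maximum is at least a positive sample-dependent multiple of $\|g\|$, uniformly in $\theta$. Hence $\hat R$ is coercive and attains its minimum.

Let $p_{\theta,g}=e^{-\ell(D,g(X^\top\theta))}$ and $p_0=p_{\theta_0,g_0}$. The functions $f_{\theta,g}=\log\{(p_{\theta,g}+p_0)/(2p_0)\}$ have the square-integrable envelope $\log(2/p_0)$. Concavity of the logarithm and Pinsker's inequality give
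$$\mathbb P_Nf_{\hat\theta,\hat g_k}\ge\tfrac12\{\hat R(\theta_0,g_0)-\hat R(\theta_0,g_{0,k})\},\qquad\mathbb Ef_{\hat\theta,\hat g_k}\le-\tfrac12\mathbb E(\hat\pi(X)-\pi(X))^2.$$
The term in braces has mean at least $-\epsilon_k^2$ and variance at most $\epsilon_k^2/N$. Consistency now follows from (B.6) and (B.3). For the simultaneous bound, apply (B.6) at degree $\lfloor N^{1/10}\rfloor$, and use Chebyshev's inequality with a union bound over $k$. ∎

**Proof of Lemma 2.** For finite $\kappa\ge0$, let
$$Q(x)=\max\{x^2/4-\kappa/2,\ x^2/2-\kappa\},\qquad\text{so that}\qquad H(e^{kQ(x)})=e^{k(x^2/2-\kappa)}.$$
Let $a,S,F,V$ be as in Appendix B. Since $x/2\le Q'(x)\le x$ for $x>0$, (B.8) gives $\sqrt2\le a\le2$.

*Step 1: $\psi(\kappa)=\max_x\{V(x)-x^2/4\}$, and the maximum is attained at some $x\ge a$.* The function $V-x^2/4$ is even and is nondecreasing on $[0,a]$. If $\kappa\ge2$, then $a=2$ and $V'(x)=(x-\sqrt{x^2-4})/2$ for $x>2$, so the maximum is $-\kappa/2$.

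If $\kappa<2$, then $\sqrt{2\kappa}<a$, and we write $\sqrt{2\kappa}=a\sin\beta$. Substitute $Q'(t)=t-\frac t2\mathbf 1\{|t|<a\sin\beta\}$ in (B.8). With $y=\sqrt{1-a^2/x^2}$, we obtain
$$a^2(\pi-\beta+\sin\beta\cos\beta)=2\pi,\qquad\frac{V'(x)}x=1-\frac{(\pi-\beta)y+\arctan(y\tan\beta)}\pi.$$
The maximum occurs where $V'(x)/x=1/2$, which gives (4). Starting from $V(a)=a^2/2-\kappa$ and integrating by parts, its value is
$$-\kappa+\frac{a^2}{2\pi}\int_0^y\Big(\pi-\beta+\frac{\tan\beta}{1+t^2\tan^2\beta}\Big)\frac{dt}{1-t^2}.$$
Partial fractions reduce this to (5). At $\kappa=0$ we have $y=1/2$, so $\psi(0)=\log\sqrt3$. Increasing $\kappa$ by $h$ lowers $Q$, and hence $V$ and $\psi$, by between $h/2$ and $h$. This proves continuity and strict monotonicity.

*Step 2: upper bound.* Take any finite $\kappa\le\kappa(g_0)$, and set $q_k(x)=(g_k^*-g_{k-1}^*)(\sqrt kx)$. Since $|g_0|=o(k)$ on $[-2\sqrt k,2\sqrt k]$ and $H(t_1+t_2)\le4H(t_1)+4H(t_2)$, (B.4) gives
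$$\int_SH(q_k)e^{-kx^2/2}\,dx\le e^{o(k)}(\delta_{k-1}+\delta_k)\le e^{-\kappa k+o(k)}.$$
The ratio $H(t)/t$ is nondecreasing for $t>0$, so $|q_k|e^{-kQ}\le1+H(q_k)/H(e^{kQ})$. Hence $\int_S|q_k|e^{-kQ}\le e^{o(k)}$. Apply (B.2) on subintervals of length $1/k$, on each of which $kQ$ varies by $O(1)$. It follows that $|q_k|\le e^{kQ+o(k)}$ on $S$, and therefore
$$|q_k|\le e^{kV+o(k)}\quad\text{uniformly on }\mathbb C. \tag{C.1}$$
Integrating the square against $e^{-kx^2/2}$ yields $\|g_k^*-g_{k-1}^*\|\le e^{k\psi(\kappa)+o(k)}$.

*Step 3: lower bound.* Let $\kappa=\kappa(g_0)<\infty$. Since $\delta_k=\sum_{j>k}(\delta_{j-1}-\delta_j)$, there is a subsequence along which $\delta_{k-1}-\delta_k\ge e^{-\kappa k-o(k)}$.

Let $b_k$ be the coefficient of $x^k$ in $q_k$. Then $g_k^*-b_kT_k(\cdot/\sqrt k)\in\mathcal P_{k-1}$. Suppose $|b_k|\le e^{k(F-\eta)}$ for a fixed $\eta>0$ and a large $k$. By (B.4), (B.5), and the inequality $H(\lambda t)\le\lambda H(t)$ for $0\le\lambda\le1$,
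$$\delta_{k-1}-\delta_k\le\mathbb EH\big(b_kT_k(W/\sqrt k)\big)\le e^{-(\kappa+\eta)k+o(k)}\int e^{k(V-Q)}\,dx.$$
The last integral is bounded. Thus $|b_k|\ge e^{kF-o(k)}$ along the subsequence.

The function $f_k=k^{-1}\log|q_k|-V$ is subharmonic off $S$, including at infinity. It is at most $o(1)$ by (C.1), and $f_k(\infty)\ge-o(1)$. Fix a closed interval $U\subset(a,\infty)$, and let $\nu>0$ be its harmonic measure at infinity in the complement of $S\cup U$. Then
$$f_k(\infty)\le\nu\sup_Uf_k+(1-\nu)\sup_Sf_k,$$
so $\sup_Uf_k\ge-o(1)$. Apply (B.2) on $U$, and then let $U$ shrink toward the maximizer from Step 1. Together with Step 2, this gives
$$\limsup_k\|g_k^*-g_{k-1}^*\|^{1/k}=e^{\psi(\kappa(g_0))}.$$
When $\kappa(g_0)=\infty$, the same equality follows from Step 2 alone.

*Step 4: conclusion.* The triangle inequality gives the lower bound in the lemma. If $\psi\ge0$, the upper bound follows by summing the first $k$ increments. If $\psi<0$, the sequence $g_k^*$ converges in $\mathcal L^2$. Its limit is $g_0$ because $\delta_k\to0$, and we sum the increments beyond $k$. Finally, a link that is not entire has $\kappa(g_0)=0$, by Step 3 of Section A.2. ∎

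To obtain the bound used in Section 5, take $\kappa=\kappa^*$ in (C.1). The function $V$ is continuous, grows logarithmically, and has $V(0)=-\kappa^*/2$. Hence $V(z)\le\sigma|z|^2-\kappa^*/4$ for some absolute $\sigma$. Summing (C.1) at the points $z/\sqrt k$ gives $|g_0(z)|\le Ce^{\sigma|z|^2}$.

**Proof of Proposition 1.** The probit loss is at most $C(1+t^2)$, and it is at least $c|t|$ when $(1-2D)t\ge0$. The existence argument above and Steps 1 and 2 of Section A.3, with $\eta=1$, therefore apply. They give $R(\hat\theta,\hat g_k)\le R(\theta_0,g_{0,k})+o_p(1)$ for the probit risk.

The second derivative of $-\log\Phi$ lies in $(0,1)$ and is bounded away from zero on $(-\infty,0]$. As $g_0$ is bounded, the conditional expected loss has second derivative in $[c,1]$, and its minimum is at $g_0(W)$. Thus
$$\mathbb E\{\hat g_k(X^\top\hat\theta)-g_0(W)\}^2\le C\epsilon_k^2+o_p(1).$$
The first part of (B.3) gives $\hat\theta^\top\theta_0\to_p1$. The second part, applied to $g_0$, then gives $\|\hat g_k-g_0\|\to_p0$. ∎

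## Appendix D: Proof of Theorem 2

We show that moderate weights would force the fitting error to concentrate near $w=0$. The score equation for a dilation of the index rules this out.

*Step 0: conventions.* Put $A=\sqrt L/2$, $I=[-A,A]$ and $m=s+2$. Let $\chi$ equal one on $[-A/2,A/2]$, vanish off $I$, and be linear in between. By (B.6), (B.7) and Markov's inequality, the conclusions of Lemma 1 and the following statements hold w.h.p.:

- **(E1)** For every $\theta$, each subinterval of $I$ of length $N^{-1/10}$ contains index values of both treated and untreated units.
- **(E2)** We have $\max_i|X_i|\le4A$ and $\mathbb P_N[e^{|X|^2/4}\mathbf 1\{|X|>A/2\}]\le N^{-c}$. Also $\mathbb P_N|X|^n\le L(Cn)^{n/2}$ for all integers $n\ge1$.
- **(E3)** For all $\theta$ and all polynomials $g,p$ of degree at most $2N^{1/10}$, the sample mean of $\{D-\Lambda(g(X^\top\theta))\}(\chi p)(X^\top\theta)$ is within $N^{-1/4}|p|_I$ of its expectation.

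The rest of the proof is deterministic. Let $n=\lceil M\log k\rceil$. Call a quantity *negligible* if its absolute value is at most
$$C(kL)^C\{(Cn/L)^{n/2}+N^{-c}\},$$
with $c,C$ independent of $M$ and $\gamma$. Choose $M$ large, then $\gamma$ small and $k_0$ large. For $k_0\le k\le N^\gamma$ and large $N$, we have $M\le n\le k$ and $Cn/L\le e^{-4}$. It follows that $(Cn/L)^{n/2}\le k^{-M}(CM/L)^{M/4}$. Each negligible quantity below is therefore at most $k^{-2s-3}$.

Suppose that $\max_i\hat\omega_i\le e^{L^2}$ for some such $k$. Write $g=\hat g_k$, $w_i=X_i^\top\hat\theta$ and $r_i=D_i-\Lambda(g(w_i))$. The score equations read $\mathbb P_N[rp]=0$ for all real or complex polynomials $p$ of degree at most $k$.

*Step 1: bounds on $g$.* The loss of unit $i$ is $\log\hat\omega_i\le L^2$. If $(1-2D_i)g(w_i)\ge0$, this loss is at least $|g(w_i)|$. Otherwise $|r_i|\le e^{-|g(w_i)|}$. By (B.2), $|g|\ge|g|_I/2$ on some subinterval of $I$ of length $N^{-1/10}$. Using (E1), we conclude that
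$$|r_ig(w_i)|\le L^2\ \text{ for all }i,\qquad|g|_I\le2L^2. \tag{D.1}$$

*Step 2: additional approximate score equations.* Let $|f|\le1$ on $[-4A,4A]$. Suppose that on $[-A/4,A/4]$ it agrees with a function, also written $f$, that is holomorphic and bounded by one on the disc $|z|\le A/4$. We claim that $\mathbb P_N[rgf]$ is negligible.

Let $z_j=A(\frac12+\frac j{4n})$ for $1\le j\le n$, and let $\Pi(w)=\prod_j\{(w-z_j)/A\}$. Let $P$ be the Taylor polynomial of $f\Pi$ of degree $n-1$, and write
$$q=\frac P\Pi=\sum_j\frac{b_jA}{w-z_j},\qquad q_1=\sum_j\frac{b_jA\,g(z_j)}{w-z_j}.$$
Cauchy's estimates give $|P|_I\le C^n$. Also $|A\Pi'(z_j)|=(j-1)!\,(n-j)!/(4n)^{n-1}\ge C^{-n}$. Thus $|b_j|\le C^n$.

Let $P_1$ be the Taylor polynomial of $q_1$ of degree $n-1$. The polynomial
$$p(w)=\sum_jb_jA\,\frac{g(w)-g(z_j)}{w-z_j}+P_1(w)$$
has degree at most $k$, and $gf-p=g(f-q)+(q_1-P_1)$. Both $f-q$ and $q_1-P_1$ vanish to order $n$ at zero. The Schwarz lemma and (D.1) give $|gf-p|\le L^2(C|w|/A)^n$ for $|w|\le A/4$.

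For $A/4<|w_i|\le4A$, we have $|r_i(gf-p)(w_i)|\le k^2L^2C^n$. Here the difference quotients are bounded by (B.2) when $w_i\in I$. When $w_i\notin I$, their products with $r_i$ are bounded by (D.1), since $|w_i-z_j|\ge A/4$. Hence
$$|r_i(gf-p)(w_i)|\le k^2L^2(C|w_i|/A)^n\quad\text{for all }i.$$
Since $\mathbb P_N[rp]=0$, the claim follows from (E2).

Taking $f=\chi$ and $f=\chi\cdot(w/A)^{2m}$ shows that $\mathbb P_N[r\chi g]$ and $\mathbb P_N[r\chi w^{2m}g]$ are negligible.

We treat $\mathbb P_N[r\chi wg']$ by a device borrowed from the loop equations of random matrix theory (Johansson, 1998). We may assume $g\not\equiv0$. Then $wg'=\sum_zwg/(w-z)$, summed over the complex zeros of $g$ with multiplicity, and each summand satisfies the score equation. Therefore
$$\mathbb P_N[r\chi wg']=\sum_z\mathbb P_N[rgf_z],\qquad f_z(w)=w\,\frac{\chi(w)-\chi(\operatorname{Re}z)}{w-z},$$
where $f_z(z)=0$ if $z$ is real. We have $|f_z|\le8$ on $[-4A,4A]$. On $[-A/4,A/4]$, the function $f_z$ equals $(1-\chi(\operatorname{Re}z))w/(w-z)$, which vanishes identically unless $|z|>A/2$. The claim applies to $f_z/8$, so $\mathbb P_N[r\chi wg']$ is negligible.

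*Step 3: passage to integrals.* Let $\rho=\hat\theta^\top\theta_0$, and define $\bar g$ by
$$\Lambda(\bar g(w))=\mathbb E\,\Lambda\big(g_0(\rho w+\sqrt{1-\rho^2}\,Z)\big),\qquad Z\sim N(0,1).$$
This is the probability of treatment for a new unit whose fitted index is $w$. Put
$$v=g-\bar g,\qquad u=\Lambda(g)-\Lambda(\bar g),\qquad\langle f\rangle=\int f\chi\varphi,\qquad\mathcal E=\langle uv\rangle\ge4\langle u^2\rangle.$$
By Step 2 and (E3),
$$\langle ug\rangle,\quad\langle uw^{2m}g\rangle,\quad\langle uwg'\rangle\quad\text{are negligible.} \tag{D.2}$$
If $p\in\mathcal P_k$ and $\|p\|\le C$, then (B.1) and (E2) show that $\mathbb P_N[r(1-\chi)p]$ is negligible. Also $|p|_I\le C\sqrt kN^{1/16}$, so $\langle up\rangle$ is negligible by the score equation and (E3). Taking $p$ to be a Hermite projection, we obtain
$$|\langle uf\rangle|\le\sqrt{\mathcal E}\operatorname{dist}_{\mathcal L^2}(f,\mathcal P_k)+k^{-2s-3}\qquad\text{when }\|f\|\le C. \tag{D.3}$$

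*Step 4: approximation bounds.* Lemma 1 and (B.1) give $1-\rho\le Ck^{-s}$. The functions $g_0$ and $\bar g$ are uniformly bounded, as are their weak derivatives up to order $s$. A second-order Taylor expansion in the definition of $\bar g$ shows that $\xi=\bar g-g_0$ satisfies
$$|\xi^{(j)}(w)|\le Ck^{-s}(1+|w|)\qquad\text{for }j\le s-2.$$
Since $s\ge7$, we may apply (B.1) with four derivatives to $\xi$, $w\xi'$ and $w^{2m}\xi$. Each lies within $Ck^{-s-2}$ of $\mathcal P_k$. So do $w^{2m}g_0$ and $wg_0'-sg_0$, because both have $2m$ derivatives in $\mathcal L^2$. Thus
$$\operatorname{dist}_{\mathcal L^2}(w^{2m}\bar g,\mathcal P_k)+\operatorname{dist}_{\mathcal L^2}(w\bar g'-s\bar g,\mathcal P_k)\le Ck^{-s-2}. \tag{D.4}$$

Next let $j\in\{k+2,k+3\}$ be odd. For $p\in\mathcal P_k$, the function $p(\cos t)\sin t$ is orthogonal to $\sin jt$ on $[0,\pi]$. Hence
$$\int_{-1}^1|g_0-p|\ge\Big|\int_0^\pi g_0(\cos t)\sin t\,\sin jt\,dt\Big|=2|\alpha|\,s!\,j^{-s-1}+O(j^{-s-2}).$$
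The equality follows by integration by parts, since the $s$th derivative of $g_0(\cos t)\sin t$ jumps by $2\alpha s!$ at $\pi/2$. Combining this with the approximation of $\xi$ gives $\int_{-1}^1|v|\ge ck^{-s-1}$. Since $uv\ge J(\bar g,g)\ge cH(v)$, it follows that
$$\mathcal E\ge ck^{-2s-2}. \tag{D.5}$$

*Step 5: contradiction.* By (D.2)–(D.5), each of
$$\langle ug\rangle,\qquad\langle uwg'\rangle,\qquad\langle u(w\bar g'-s\bar g)\rangle,\qquad\langle w^{2m}uv\rangle$$
is $O(\mathcal E/k)$. Put $\eta=k^{-1/(2m)}$. Since $uv\ge0$, Hölder's inequality gives $\langle(|w|+w^2)uv\rangle=O(\eta\mathcal E)$.

We finish with a dilation identity in the manner of Pohozaev (1965). Let $G(w)=J(\bar g(w),g(w))$. Then $0\le G\le uv$ and $ug'=G'+\bar g'\Lambda'(\bar g)v$. Integration by parts gives
$$\langle wG'\rangle=-\langle(1-w^2)G\rangle-\int wG\chi'\varphi\le C\eta\mathcal E.$$
The last integral is negligible because $G\le CL^2$ and $\varphi\le N^{-1/32}$ on the support of $\chi'$. Also $|\Lambda'(\bar g)v-u|\le CH(v)\le Cuv$, so
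$$\langle w\bar g'\Lambda'(\bar g)v\rangle=\langle uw\bar g'\rangle+O(\eta\mathcal E)=s\langle u\bar g\rangle+O(\eta\mathcal E)=-s\mathcal E+O(\eta\mathcal E).$$
Adding the two displays gives $\langle uwg'\rangle\le-(s-C\eta)\mathcal E$. For large $k_0$, this contradicts $\langle uwg'\rangle=O(\mathcal E/k)$ and $\mathcal E>0$. The bound on the weights follows.

Finally, by (3), adding $\tau(D-\frac12)$ to the outcome changes the two estimators by
$$\frac\tau2\cdot\frac{\sum_i\hat\omega_i}{\sum_i\hat\omega_i-N}\qquad\text{and}\qquad\frac\tau{2N}\sum_i\hat\omega_i,$$
respectively. Since $\sum_i\hat\omega_i>N^{\log N}$ w.h.p., the remaining assertions follow. ∎
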